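# The Complexity of Association Rule Generation at Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic task of association rule mining is to list all rules whose support and confidence reach given thresholds. We show that, for every fixed confidence threshold below 1, the $R$ rules of a table of size $N$ can be listed in time $N^{O(\log N)}+R\,N^{O(1)}$, and that the classical two-step method already achieves this. The first term is nearly optimal, assuming that 3-SAT with $\nu$ clauses has no randomized $2^{O(\nu^{1-\delta})}$-time algorithm for any $\delta>0$. Under this assumption, time $N^{(\log N)^{1-o(1)}}$ is needed even to distinguish a table with $m$ objects that contains an exact rule of support $m^{1-\varepsilon}$ from a table that looks like noise. In the latter, every template has the support predicted by independence, up to sampling error. The main tool is a deterministic reduction to the minimum distance problem for binary codes, which gives any constant gap with only polylogarithmic loss.

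## 1 Introduction

Given a data table, a support threshold $s$ and a confidence threshold $c$, we want the association rules that reach both thresholds [2]. The standard method has two steps: it finds the frequent templates, and then splits them into rules [3]. Nguyen and Nguyen [1] studied both steps. They showed that finding a shortest rule within a given template is NP-hard, and they identified the representative rules of a template with approximate reducts.

The number of rules can be exponential, so a listing algorithm has to be judged by the size of its output as well as its input. Several related problems are understood in this sense. Maximal frequent templates cannot be listed in output-polynomial time unless P = NP [7]. The representative rules of one template are partial hypergraph transversals, which can be listed in incremental quasi-polynomial time [6]; see [8] for recent lower bounds on listing transversals. It is also NP-hard to find a confident rule of prescribed minimum length [4], or with a prescribed item in its conclusion [5]. These results leave open the complexity of the basic task at a fixed confidence such as 90%. They also do not tell us whether a very strong rule is easier to find than a marginal one.

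In this paper we answer both questions, up to lower-order factors in the exponent. For a table with $m$ objects and $n$ descriptors, and for $0<c<1$, put
$$L=\frac{\ln(m/s)}{\ln(1/c)}.$$

Our first result is unconditional and elementary. Up to polynomial factors, the number of frequent templates is at most the number of rules *plus* $(2n)^L$. Hence the two-step method has an additive overhead which is quasi-polynomial for fixed $c$. A reduction from Set Cover shows that the overhead cannot be made polynomial unless FPT = W[2].

Our main result says that, under the assumption on 3-SAT stated in the abstract, nearly all of this overhead remains even for the strongest rules. We compare two kinds of tables:

- tables containing a rule with confidence 100% and support at least $m^{1-\varepsilon}$;
- tables in which every template has the support expected for independent uniform attributes, up to sampling error.

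For all fixed $\varepsilon,\delta>0$, no algorithm distinguishes them in time $N^{O((\log N)^{1-\delta})}$, where $N=mn$. Relaxing the thresholds therefore does not help. The conclusion is also not specific to confidence, since in the second kind of table all templates with substantial support look independent.

The proof needs a new result on codes. Approximating the minimum distance is NP-hard [15], and it is also hard when the distance $K$ is a parameter [16, 17, 18]. These reductions reach a large constant gap by taking tensor powers of a code. This raises $K$ to a power and loses much of the exponent in the time bound. We obtain every constant gap with polylogarithmic loss, and we do not use the PCP theorem.

Section 2 fixes the notation. Section 3 contains the upper bound and the reduction from Set Cover. Section 4 proves the result on codes, and Section 5 derives the main theorem from it. Section 6 lists open problems.

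## 2 Basic notions

### 2.1 Templates

An *information table* consists of a set $U$ of $m$ objects and a set of attributes, which are functions on $U$. We fix a list $\mathcal D$ of $n$ *descriptors*. By default it contains all conditions $(a=v)$ that occur in the table. For basket data it contains only the conditions $(a=1)$, called *items*. The upper bounds hold for any explicit list of conditions. The input is the $m\times n$ incidence matrix, of size $N=mn$.

A *template* is a set $T\subseteq\mathcal D$. We write $[T]$ for the set of objects satisfying all its descriptors, and $\operatorname{supp}(T)=|[T]|$. Given an integer $1\le s\le m$, the template is *frequent* if $\operatorname{supp}(T)\ge s$. It is *free* if all its proper subsets have larger support, and *closed* if all its proper supersets have smaller support. Subsets of free templates are free.

### 2.2 Association rules

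A *rule* $P\Rightarrow Q$ consists of disjoint templates with $Q\ne\emptyset$. The premise $P$ may be empty. The rule has support $\operatorname{supp}(P\cup Q)$ and confidence $\operatorname{supp}(P\cup Q)/\operatorname{supp}(P)$. It is *valid* if its support is at least $s$ and its confidence is at least $c$. It is *exact* if its confidence is 1.

We also consider two smaller families of valid rules. Following [1], a valid rule is *$c$-representative* if no valid rule with the same template $P\cup Q$ has a premise properly contained in $P$. It is *min-max* if $P$ is free and $P\cup Q$ is closed [9]. Both families are nonempty whenever a valid rule exists.

### 2.3 The complexity assumption

**Hypothesis (H).** For no $\delta>0$ can satisfiability of 3-CNF formulas with $\nu$ clauses be decided by a bounded-error randomized algorithm in time $2^{O(\nu^{1-\delta})}$.

This is a weakening of the randomized Exponential Time Hypothesis [24]. See [25] for assumptions of this kind.

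## 3 Frequent templates and valid rules

In this section $0<c<1$. Call a template *productive* if it is the premise of a valid rule. Call $P$ *isolated* if
$$\operatorname{supp}(P\cup\{D\})<c\cdot\operatorname{supp}(P)\quad\text{for every }D\in\mathcal D\setminus P.$$
Similar strengthenings of closedness were studied in [11, 12]. We count isolated templates by a sampling argument of the Clarkson–Shor type [13].

**Lemma 1.** *At most $2m(2n)^L$ frequent templates are isolated.*

*Proof.* Draw $r=\lceil\ln(2n)/\ln(1/c)\rceil$ objects independently and uniformly. Let $T$ be the set of descriptors satisfied by all of them.

Fix a frequent isolated $P$. With probability at least $(s/m)^r$, all sampled objects lie in $[P]$. Given this event, each $D\notin P$ belongs to $T$ with probability less than $c^r\le1/(2n)$. Hence $\Pr[T=P]\ge(s/m)^r/2$.

These events are disjoint for different $P$. So there are at most $2(m/s)^r\le2m(2n)^L$ such templates. ∎

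**Theorem 1.** *Let $\Delta$ be a family of frequent templates which is closed under taking subsets and has $j$ productive members. Then*
$$|\Delta|\le1+nj+2nm(2n)^L.$$

*Proof.* Take a nonempty $T\in\Delta$ and write $T=P\cup\{D\}$ with $D\notin P$. Suppose that $P$ is not productive. Then $P\Rightarrow\{D\}$ is not valid, so $c\cdot\operatorname{supp}(P)>\operatorname{supp}(T)\ge s$. Any rule with premise $P$ and confidence at least $c$ would therefore be valid. Thus $P$ is isolated.

So every nonempty member of $\Delta$ is obtained by adding one descriptor to a productive or isolated member. Now apply Lemma 1. ∎

The two-step method spends polynomial time per frequent template and per rule. By Theorem 1, it lists the $R$ valid rules in time $(R+(2n)^L)N^{O(1)}$. The following variant also produces the first rules early. Number the descriptors $D_1,\dots,D_n$.

> **Algorithm Visit$(P)$**, started with $P=\emptyset$
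>
> 1. Output $P\Rightarrow Q$ for every nonempty $Q\subseteq\mathcal D\setminus P$ with $\operatorname{supp}(P\cup Q)\ge\max(s,c\cdot\operatorname{supp}(P))$.
> 2. For each $i$ smaller than all indices in $P$, in increasing order: if $P\cup\{D_i\}$ is frequent, call Visit$(P\cup\{D_i\})$.

**Theorem 2.**

1. *For every $j$, Visit outputs its first $j$ rules, or finishes, within time $(j+(2n)^L)N^{O(1)}$. It uses polynomial space.*
2. *The same time bound can be achieved for min-max rules.*
3. *The $c$-representative rules of all frequent templates can be listed in time $(R'+(2n)^L)^2N^{O(1)}$, where $R'$ is their number.*

*For fixed $c<1$ we have $(2n)^L=N^{O(\log N)}$.*

*Proof.* (1) Together with $\emptyset$, the sets $Q$ in Step 1 form a family closed under subsets. Depth-first search lists them with polynomial delay. Premises are visited in increasing order of $\sum_{D_i\in P}2^i$, so the premises visited up to any moment are also closed under subsets. Until the $j$-th output, at most $j$ of them are productive. Theorem 1 bounds their number.

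(2) Visit only free templates. In Step 1 list only closed templates $P\cup Q$, which takes polynomial time per template [10]. Every productive free template yields an output, so the same argument applies.

(3) For each productive $P$ choose a valid rule $P\Rightarrow\{D\}$. The template $P\cup\{D\}$ has a $c$-representative rule, and it arises from at most $n$ premises $P$. Hence there are at most $nR'$ productive templates. List all frequent templates, whose number is bounded by Theorem 1, and test every pair $P\subsetneq T$ of them. ∎

**Example.** Take $n$ independent items, each of frequency $p$ slightly below $c$. There is no valid rule, but every template of length at most $\ln(m/s)/\ln(1/p)$ is frequent. So the exponent $L$ in Theorem 1 cannot be reduced by a constant factor.

The next theorem shows that such a reduction in Theorem 2, by any algorithm, would improve the exponent $k$ of exhaustive search for Set Cover.

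**Theorem 3.** *Fix a rational $c\in(0,1)$ and $\eta>0$. An instance of Set Cover with $n$ sets, $M$ elements and bound $k$ can be transformed, in deterministic time $2^{O(k)}(nM)^{O(1)}$, into basket data with $n+1$ items and a threshold $s$ such that:*

- *$L\le(1+\eta)k+O(1)$;*
- *a valid rule exists if and only if there is a cover by at most $k$ sets.*

*Consequently, unless FPT = W[2], the $R$ valid rules cannot be listed in time $(N+R)^{O(1)}$.*

*Proof.* Write $c=a/b$. Choose a dyadic rational $p$ with $c^{1+\eta}\le p<c$, a rational $\gamma>1$ with $\gamma^2p<c$, and an integer $k_0\ge1$ with $\gamma^2p^{k_0}<c/2$.

Small-bias sample spaces [14] give, in time $2^{O(k)}n^{O(1)}$, a multiset $\Omega$ of subsets of $\{1,\dots,n\}$ with the following property. If $|P|\le k+k_0$, then the number $\Omega(P)$ of members containing $P$ satisfies
$$\gamma^{-1}|\Omega|p^{|P|}\le\Omega(P)\le\gamma|\Omega|p^{|P|}.$$
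To obtain it, encode each membership by a constant number of bits and use bias $2^{-O(k)}$.

The items are $1,\dots,n$ and $y$. We start with the following base objects:

- $aM$ objects containing all items;
- $(b-a)M$ objects containing all items except $y$;
- for each element, one object containing the indices of the sets that miss this element.

For each base object $B$ and each $\omega\in\Omega$, put $B\cap(\omega\cup\{y\})$ into the table. Let $s=\lceil aM|\Omega|p^k/\gamma\rceil$. Since $m=(b+1)M|\Omega|$, the bound on $L$ follows.

If $P\subseteq\{1,\dots,n\}$ leaves $u$ elements uncovered, then
$$\operatorname{supp}(P)=(bM+u)\,\Omega(P),\qquad \operatorname{supp}(P\cup\{y\})=aM\,\Omega(P).$$
So a cover $P$ with $|P|\le k$ gives a valid rule $P\Rightarrow\{y\}$.

Conversely, let $P\Rightarrow Q$ be valid. A template with at least $k+k_0$ items other than $y$ has support at most $(b+1)M\gamma|\Omega|p^{k+k_0}<s$. So $P\cup Q$ has fewer such items. If $Q$ contained an item $i\ne y$, then with $P'=P\setminus\{y\}$ the confidence would be at most
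$$\Omega(P'\cup\{i\})/\Omega(P')\le\gamma^2p<c.$$
Hence $Q=\{y\}$. The confidence threshold now forces $u=0$. The support threshold forces $|P|\le k$, because $\gamma p<1/\gamma$.

Finally, Set Cover with parameter $k$ is W[2]-hard [26]. A listing algorithm decides whether $R=0$ if we run it for the time it is allowed when $R=0$. ∎

## 4 From formulas to short linear dependencies

In Theorem 3 the rule only just reaches the thresholds. To obtain a large gap, we first solve a problem about binary vectors.

**Theorem 4.** *Fix an integer $C\ge1$. Given a 3-CNF formula with $\nu$ clauses and an integer $k\ge2$, one can construct in deterministic time $2^{O((k+\nu/k)\log^6k)}$ a list of binary vectors and an integer $K=O(k\log^2k)$ such that:*

1. *if the formula is satisfiable, then some $K$ of the vectors sum to zero;*
2. *otherwise, no nonempty set of at most $CK$ of the vectors sums to zero.*

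The vectors can be viewed as the columns of a parity-check matrix. Take $k=\lceil\sqrt\nu\rceil$. Then (H) excludes algorithms with exponent $O(K^{1-\delta})$ for distinguishing minimum distance at most $K$ from minimum distance greater than $CK$. Exhaustive search has exponent $K+O(1)$.

Our vectors correspond to labels of the planes of a four-dimensional grid. A dependency assigns a list of labels to each plane. We show that a long list on one plane forces long lists on many planes, so a short dependency has only short lists. Short lists can then be glued into global objects, each of which proves satisfiability.

Several ingredients come from earlier work. Consistent formal sums of local assignments appear in [19], and the splitting of a formula into blocks of size $\sqrt\nu$ in [23]. The gluing uses the transitivity idea of the plane test [21]. The encoding of equations by vanishing polynomials is standard [22]. The first step rests on the expansion of Parvaresh–Vardy codes, proved in [20].

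Put
$$e=\lceil\sqrt k\rceil,\qquad d=4e,\qquad g=96C.$$
Let $q$ be the least power of two such that
$$q\ge16g^2d\quad\text{and}\quad q\ge8hd,\qquad\text{where }h=\lceil\log_2(6Cq^2)\rceil.$$
Set $K=6q^2$. Then $q=O(d\log d)$, $K=O(k\log^2k)$ and $CK\le2^h$. Let $F$ be the field with $q$ elements. All tensor products below are over $\mathbb F_2$, and $Z$ denotes an arbitrary finite $\mathbb F_2$-space.

### 4.1 A code that keeps small sets apart

Choose an irreducible $E\in F[Y]$ of degree $d$. Let $V=F[Y]/(E)$, with elements represented by polynomials of degree less than $d$, and let $W=F^h$. For $y\in F$ define the $\mathbb F_2$-linear map
$$\pi_y:V\to W,\qquad \pi_y(f)=\big((f^{2^i}\bmod E)(y)\big)_{0\le i<h}.$$
We also write $\pi_y$ for $\pi_y\otimes\mathrm{id}$ on $V\otimes Z$. The first component of $\pi_y$ is evaluation at $y$. Expanding in a basis of $Z$ gives:

**(D)** Two distinct elements of $V\otimes Z$ have the same image under $\pi_y$ for fewer than $d$ values of $y$.

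The *odd image* of a finite set $S$ under a map is the set of points having an odd number of preimages in $S$. Taking odd images commutes with symmetric difference and with composition of maps. The odd image has at most $|S|$ elements, with equality exactly when the map is injective on $S$.

**Lemma 2.** *Let $S\subseteq V\otimes Z$.*

1. *If $|S|\le2g$, then $\pi_y$ is injective on $S$ for all but at most $q/8$ values of $y$.*
2. *If $|S|\le2^h$, then the odd image of $S$ under $\pi_y$ has at least $|S|/2$ elements for at least $q/2$ values of $y$.*

*Proof.* Part 1 follows from (D), since $\binom{2g}2d\le q/8$.

For part 2, let $S\ne\emptyset$. We adapt the argument of [20] to show that
$$\sum_{y\in F}|\pi_y(S)|\ge(q-hd)|S|.\tag{1}$$

Enlarge $Z$ to a finite field whose degree over $\mathbb F_2$ is coprime to that of $V$. Then $F'=F\otimes Z$ and $V'=V\otimes Z=F'[Y]/(E)$ are fields. For $f\in V'$ put $f_i=f^{2^i}\bmod E$. The value $f_i(y)$ is obtained from the $i$-th component of $\pi_y(f)$ by applying the $i$-th power of the Frobenius map to the factor $Z$. This operation is invertible. So we may replace $\pi_y(f)$ by $(f_0(y),\dots,f_{h-1}(y))$.

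Suppose that (1) fails. Write $j_0,\dots,j_{h-1}$ for the binary digits of $j$. By counting coefficients, there is a nonzero polynomial over $F'$ of the form
$$\sum_{0\le j<|S|}p_j(Y)\prod_{i<h}Y_i^{j_i},\qquad \deg p_j<q-hd,$$
which vanishes at $(y,f_0(y),\dots,f_{h-1}(y))$ for all $y\in F$ and $f\in S$.

For each $f\in S$, the polynomial $\sum_jp_j\prod_if_i^{j_i}$ has degree less than $q$ and has $q$ roots. So it is zero. Divide all $p_j$ by the highest common power of $E$ and reduce modulo $E$. We obtain a nonzero polynomial $\sum_jp_jT^j$ over $V'$, of degree less than $|S|$, which vanishes on $S$. This contradiction proves (1).

At least $2|\pi_y(S)|-|S|$ points have exactly one preimage in $S$. By (1), the size of the odd image therefore falls short of $|S|$ by at most $2(hd/q)|S|\le|S|/4$ on average over $y$. Markov's inequality completes the proof. ∎

### 4.2 Gluing lists of labels

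A *face* of the $t$-dimensional grid is a tuple $\varphi\in(F\cup\{*\})^t$. Faces with zero, one and two stars are called *points*, *lines* and *planes*. A *label* of $\varphi$ is an element of
$$\Lambda_1\otimes\dots\otimes\Lambda_t\otimes Z,\qquad \Lambda_i=\begin{cases}V&\text{if }\varphi_i=*,\\W&\text{otherwise.}\end{cases}$$
A *global label* is a label of $(*,\dots,*)$.

Replacing a star by $y$ gives a subface, and labels are *restricted* to it by applying $\pi_y$ in that factor. Restrictions in different factors commute. Two labels *agree* on a common subface if their restrictions to it are equal. For a set $S$ of labels, $S|\psi$ denotes its odd image under restriction to $\psi$. Property (D) and Lemma 2 apply whenever one star is replaced, with the other factors absorbed into $Z$.

A *consistent family* assigns a set $S_\varphi$ of labels to each plane $\varphi$, so that $S_\varphi|\lambda=S_{\varphi'}|\lambda$ whenever $\varphi$ and $\varphi'$ contain the line $\lambda$.

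**Lemma 3.** *Let $t=4$. If a consistent family has at most $CK$ labels in total, then $|S_\varphi|\le g$ for every plane.*

*Proof.* Let $r$ be the largest size of a set $S_\varphi$. By symmetry, assume that it is attained on $(x_1,x_2,*,*)$.

Apply Lemma 2(2) and consistency on the line $(x_1,x_2,y_1,*)$. For at least $q/2$ values of $y_1$, the plane $(x_1,*,y_1,*)$ has at least $r/2$ labels. For each of these, apply the same argument to the lines $(x_1,*,y_1,y_2)$. For at least $q/2$ values of $y_2$, the plane $(*,*,y_1,y_2)$ has at least $r/4$ labels.

Hence $rq^2/16\le CK=6Cq^2$, so $r\le g$. ∎

**Lemma 4.** *Let $t\in\{3,4\}$. Suppose that a consistent family has $|S_\varphi|\le g$ for every plane. Then there is a set $S$ of at most $g$ global labels with $S|\varphi=S_\varphi$ for every plane.*

*Proof.* First let $t=3$. By consistency, the odd images $S_\lambda$ on lines and $S_p$ on points do not depend on the plane used to compute them. Let $r=\max|S_\varphi|$, and assume $r\ge1$. Call a point $p$ *good* if $|S_p|=r$. Applying Lemma 2(1) twice shows that a good point exists.

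If a good point $p$ lies on a line $\lambda$ of a plane $\varphi$, then
$$r=|S_p|\le|S_\lambda|\le|S_\varphi|\le r.$$
So the restrictions $S_\varphi\to S_\lambda\to S_p$ are bijections. This has two consequences, the second by Lemma 2(1).

- **(i)** If members of $S_\varphi$ and $S_{\varphi'}$ agree at a good point of a common line, they agree on that line.
- **(ii)** A line with a good point has at most $q/8$ points that are not good.

*Choosing labels.* Fix a good point $p=(p_1,p_2,p_3)$ and $\sigma\in S_p$. Let $\lambda_i$ be the line through $p$ in direction $i$, and let $\sigma_i\in S_{\lambda_i}$ restrict to $\sigma$. Let $I_i$ be the set of $i$-th coordinates of the good points of $\lambda_i$. Then $p_i\in I_i$ and $|I_i|\ge7q/8$.

For $y\in I_i$, consider the plane whose $i$-th coordinate is $y$. Let $a_{i,y}$ be the unique member of its list that agrees with $\sigma_i$ at the point where the plane meets $\lambda_i$.

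For $l\ne i$, the label $a_{l,p_l}$ restricts to $\sigma_i$ on $\lambda_i$. By (i), it agrees with $a_{i,y}$ on their common line. Now let $\{i,j,l\}=\{1,2,3\}$, $y\in I_i$ and $y'\in I_j$. At the point with coordinates $y,y',p_l$ in positions $i,j,l$, both $a_{i,y}$ and $a_{j,y'}$ agree with $a_{l,p_l}$. Hence:

- **(iii)** If that point is good, then $a_{i,y}$ and $a_{j,y'}$ agree on their common line.

*Agreement of all pairs.* Fix $y_1\in I_1$ and $y_2\in I_2$. By (ii), for all but at most $3q/8$ values of $y_3$, the three points
$$(p_1,p_2,y_3),\qquad(y_1,p_2,y_3),\qquad(p_1,y_2,y_3)$$
are good. For such $y_3$, statement (iii) shows that both $a_{1,y_1}$ and $a_{2,y_2}$ agree with $a_{3,y_3}$ at $(y_1,y_2,y_3)$. Since $5q/8\ge d$, property (D) implies that $a_{1,y_1}$ and $a_{2,y_2}$ agree on the line $(y_1,y_2,*)$.

*Interpolation.* By (D), the maps $\Pi_i=(\pi_y)_{y\in I_i}:V\to W^{I_i}$ are injective. The common restrictions just obtained form an element of
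$$(W^{I_1}\otimes\Pi_2V\otimes V\otimes Z)\cap(\Pi_1V\otimes W^{I_2}\otimes V\otimes Z)=\Pi_1V\otimes\Pi_2V\otimes V\otimes Z.$$
So they come from a global label $X_\sigma$. By injectivity of $\Pi_2$, its restriction to $(y,*,*)$ is $a_{1,y}$ for every $y\in I_1$.

Let $S=\{X_\sigma:\sigma\in S_p\}$. As $\sigma$ varies, $a_{1,y}$ runs bijectively through $S_{(y,*,*)}$. Thus the symmetric differences $S_\varphi\,\triangle\,(S|\varphi)$ form a consistent family, with sets of size at most $2g$, which is empty on $(y,*,*)$ for $y\in I_1$.

If this family were nonempty on a plane with first coordinate $*$, then by Lemma 2(1) it would be nonempty on a line with first coordinate in $I_1$. This is impossible. If it were nonempty on some $(y,*,*)$, it would be nonempty on a line $(y,y',*)$, and hence on $(*,y',*)$. So the family is empty everywhere, which proves the case $t=3$.

Now let $t=4$. Apply the case $t=3$ inside each face $\psi$ with three stars, with $W\otimes Z$ in place of $Z$. We obtain sets $S_\psi$ of size at most $g$ that restrict to the given sets on the planes of $\psi$. Those $\psi$ that fix one of the first three coordinates are the planes of a three-dimensional grid, with $V\otimes Z$ in place of $Z$. Their sets $S_\psi$ form a consistent family in that grid. A further application of the case $t=3$ gives $S$. Every plane of the original grid lies in one of these faces $\psi$, so $S$ has the required restrictions. ∎

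### 4.3 Encoding the formula

Fix $\Gamma\subseteq F$ with $|\Gamma|=e$. We arrange the formula in an array whose rows and columns are both indexed by $\Gamma^2$.

Distribute the clauses evenly among the rows. Choose $\theta=O(1+\nu/e^4)$ so that each row has at most $e^2\theta$ literal occurrences. Write $\rho(o)$ for the row of an occurrence $o$. Let $o\mapsto o^+$ be a permutation that cycles through the occurrences of each variable.

Form a bipartite multigraph on two copies of the set of rows, with an edge from $\rho(o)$ to $\rho(o^+)$ for every $o$. Its degrees are at most $e^2\theta$. By König's theorem, it has a proper edge colouring with colours $(j,l)\in\Gamma^2\times\{1,\dots,\theta\}$.

Introduce unknowns $\alpha(i,j,l)$ and $\beta(i,j,l)$ over $F$. If $o$ has colour $(j,l)$, put
$$\alpha_o=\alpha(\rho(o),j,l),\qquad\beta_o=\beta(\rho(o^+),j,l).$$
All these unknowns are distinct. Impose the equations
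$$\alpha_o^2=\alpha_o,\qquad\beta_o=\alpha_{o^+},\qquad\alpha_o=\beta_o,$$
and, for each clause, the equation of degree at most 3 which expresses it in terms of its $\alpha_o$.

This system is solvable exactly when the formula is satisfiable. Each equation $\alpha_o=\beta_o$ lies in one column, and each other equation lies in one row. No row or column has more than $3e^2\theta$ equations.

Collect the unknowns into $G:\Gamma^2\times\Gamma^2\to F^{2\theta}$. Padding with zero equations, write the system as
$$\Phi_i\big((G(i,j))_j\big)=0\ \ (i\in\Gamma^2),\qquad \Psi_j\big((G(i,j))_i\big)=0\ \ (j\in\Gamma^2).$$
Here $\Phi_i$ and $\Psi_j$ are polynomial maps of degree at most 3, with values in $(F^{3\theta})^{\Gamma^2}$. Interpolate their coefficients to get maps $\Phi_x$ and $\Psi_y$, for $x,y\in F^2$, of degree less than $e$ in each coordinate of $x$ and $y$. Put $\zeta(Y)=\prod_{u\in\Gamma}(Y-u)$.

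A *certificate* is a tuple $(G,G_1,G_2,G_3,G_4)$ of vector polynomials in $x_1,x_2,y_1,y_2$, of degree less than $d$ in each variable. The polynomial $G$ has $2\theta$ components and the others have $3\theta$ each. They must satisfy the identities
$$\Phi_x\big((G(x,j))_{j\in\Gamma^2}\big)=\big(\zeta(x_1)G_1(x,j)+\zeta(x_2)G_2(x,j)\big)_{j\in\Gamma^2},\tag{2}$$
$$\Psi_y\big((G(i,y))_{i\in\Gamma^2}\big)=\big(\zeta(y_1)G_3(i,y)+\zeta(y_2)G_4(i,y)\big)_{i\in\Gamma^2}.\tag{3}$$

**Lemma 5.** *A certificate exists if and only if the formula is satisfiable.*

*Proof.* Given a certificate, substituting $x,y\in\Gamma^2$ gives a solution of the system.

Conversely, extend a solution to a polynomial $G$ of degree less than $e$ in each variable. The left side of (2) vanishes on $\Gamma^2$ and has degree less than $4e=d$ in each variable. Division by $\zeta(x_1)$ and $\zeta(x_2)$ therefore leaves no remainder. Interpolating the quotients in $j$ gives $G_1$ and $G_2$. Identity (3) is obtained in the same way. ∎

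### 4.4 Proof of Theorem 4

Take $t=4$ and $Z=\mathbb F_2^{14\theta}$. The map
$$f_1\otimes f_2\otimes f_3\otimes f_4\longmapsto f_1(x_1)f_2(x_2)f_3(y_1)f_4(y_2)$$
associates with each global label $X$ a tuple $\bar X$ of $14\theta$ polynomials. Every tuple with degree less than $d$ in each variable arises in this way.

Labels of a face define polynomials in its free coordinates by the same formula, using the first component of each factor $W$. In particular, the restriction of $X$ to a plane determines the restriction of $\bar X$ to that plane.

Call a label of $(x_1,x_2,*,*)$ *admissible* if its polynomials satisfy (2) at $x=(x_1,x_2)$. Call a label of $(*,*,y_1,y_2)$ admissible if its polynomials satisfy (3) at $y=(y_1,y_2)$. On the other planes, all labels are admissible.

*The vectors.* There is one coordinate for each triple $(\lambda,\{\varphi,\varphi'\},w)$, where $\varphi\ne\varphi'$ are planes containing the line $\lambda$, and $w$ is a label of $\lambda$. There is one vector for each plane $\varphi$ and each admissible label $a$ of it. This vector has a 1 exactly in the coordinates $(\lambda,\{\varphi,\varphi'\},w)$ for which $a$ restricts to $w$.

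Thus a set of vectors sums to zero if and only if its labels form a consistent family.

Labels of lines and planes have
$$O(h^2d^2\theta\log^4q)=O((k+\nu/k)\log^6k)$$
bits. This gives the stated running time, including exhaustive search for $E$.

*Satisfiable formulas.* Choose $X$ such that $\bar X$ is a certificate. Its restrictions to the $6q^2=K$ planes are admissible and consistent.

*Unsatisfiable formulas.* Suppose that a nonempty set of at most $CK$ vectors sums to zero. By Lemmas 3 and 4, its family is induced by a nonempty set $S$ of at most $g$ global labels. Fix $X\in S$ and choose $x\in F^2$ uniformly.

By (D), applied twice, any other member of $S$ agrees with $X$ on $(x_1,x_2,*,*)$ with probability at most $2d/q$. So, with probability at least $1-2gd/q\ge7/8$, the restriction of $X$ belongs to the odd image of $S$. It is then admissible, and $\bar X$ satisfies (2) at $x$.

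The two sides of (2) have degree less than $4d$ in each of $x_1,x_2$. If they were different polynomials, they would agree with probability at most $8d/q\le1/2$. Hence (2) holds identically, and by symmetry so does (3). Thus $\bar X$ is a certificate, contradicting Lemma 5. ∎

## 5 Searching for rules in noise

Consider tables with $m$ objects and at most $m$ attributes, all taking values in a fixed set of size $\kappa$. Let $T$ be a template that uses each attribute at most once; all other templates have support zero. If the entries were independent and uniform, $T$ would have expected support $\mu_T=m\kappa^{-|T|}$.

We call the table a *noise table* if every such template satisfies
$$|\operatorname{supp}(T)-\mu_T|\le10\big(\sqrt{\mu_T}\,\ln m+\ln^2m\big).\tag{4}$$
The proof below shows in particular that a uniformly random table has this property with high probability.

In a noise table, every template of support at least $\ln^3m$ has support $(1\pm o(1))\mu_T$ as $m\to\infty$. Consequently, every rule of support at least $\ln^3m$ has confidence at most $(1+o(1))/\kappa$.

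**Theorem 5.** *Assume (H). Fix a power of two $\kappa\ge2$ and $\varepsilon,\delta\in(0,1)$. No bounded-error randomized algorithm running in time $N^{O((\log N)^{1-\delta})}$ distinguishes, for all large $m$, between:*

1. *tables containing an exact rule of support at least $m^{1-\varepsilon}$;*
2. *noise tables.*

*Proof.* Apply Theorem 4 with $C=\lceil2/\varepsilon\rceil$ and $k=\lceil\sqrt\nu\rceil$. It gives $n_0$ vectors and a parameter $K_0$.

We first ensure that the table will have few enough attributes. Put $r=\lceil2\log_2n_0/K_0\rceil$. If $r>1$, replace each vector $v$ by the $r$ vectors
$$v+b_1,\quad b_1+b_2,\quad\dots,\quad b_{r-2}+b_{r-1},\quad b_{r-1},$$
where the $b_i$ are new unit vectors used only for $v$. A dependency contains all of these vectors or none of them. So both conclusions of Theorem 4 remain true with $K=rK_0$. We now have $rn_0\le n_0^2\le2^K$ vectors, and $K=O(\sqrt\nu\log^6\nu)$.

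The table has $m=\kappa^{CK}$ objects and one attribute $a_v$ for each vector $v$. For each object $u$, independently choose a uniformly random linear map $\omega_u$ from the ambient space to $\mathbb F_2^{\log_2\kappa}$. Set
$$a_v(u)=\omega_u(v).$$
The table has at most $m$ attributes and is constructed in time $2^{O(\sqrt\nu\log^6\nu)}$.

*Suppose that the formula is satisfiable.* Then $v_1+\dots+v_K=0$ for some $K$ vectors of the list. The rule
$$(a_{v_1}=0)\wedge\dots\wedge(a_{v_{K-1}}=0)\ \Rightarrow\ (a_{v_K}=0)$$
has no counterexample. Its support is binomially distributed with mean at least $m\kappa^{-K}=m^{1-1/C}$. Since $C\ge2/\varepsilon$, the support is at least $m^{1-\varepsilon}$ with probability $1-o(1)$.

*Suppose that the formula is unsatisfiable.* Then any $CK$ vectors are linearly independent. The corresponding attribute values of an object are therefore independent and uniform. So, for $|T|\le CK$, the support of $T$ is binomial with mean $\mu_T$. Bernstein's inequality gives
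$$\Pr\Big[|\operatorname{supp}(T)-\mu_T|>\sqrt{12\mu_T}\,\ln m+6\ln^2m\Big]\le2\exp(-6\ln^2m).$$
There are at most $m^2$ descriptors, and $CK\le\log_2m$. Hence there are at most $\exp(5\ln^2m)$ such templates, and with probability $1-o(1)$ all of them satisfy the stated deviation bound.

A longer template $T$ has $\mu_T<1$ and contains a template of length $CK$, whose mean support is 1. So its support is at most $10\ln^2m$ for large $m$. Thus (4) holds for all templates.

An algorithm as in the statement would therefore decide satisfiability in randomized time
$$2^{O((\sqrt\nu\log^6\nu)^{2-\delta})}\le2^{O(\nu^{1-\delta/3})},$$
contradicting (H). ∎

**Corollary 6.** *Assume (H), and fix $c\in(0,1]$ and $\delta\in(0,1)$. For no function $f$ can the $R$ valid rules be listed in time $f(R)\,N^{O((\log N)^{1-\delta})}$. The same holds for $c$-representative rules and for min-max rules, with $R$ denoting their number.*

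*Proof.* Choose a power of two $\kappa>1/c$, and put $\varepsilon=1/2$ and $s=\lceil\sqrt m\rceil$. Large noise tables have $R=0$, whereas the other tables of Theorem 5 have $R\ge1$. Run the listing algorithm for the time it is allowed when $R=0$. ∎

## 6 Conclusions

For fixed $c<1$, all valid rules can be listed in time $N^{O(\log N)}+R\,N^{O(1)}$. Under (H), the exponent $\log N$ cannot be replaced by $(\log N)^{1-\delta}$. The lower bound holds even for distinguishing an exact rule of support $m^{1-\varepsilon}$ from noise. In this worst-case sense the two-step method is nearly optimal.

The upper bound does not cover $c=1$. Nor does it cover the smaller basis of [27], which also maximizes the template of a rule. When $s=cm$, that basis corresponds to the maximal frequent templates, which are hard to list [7].

Two questions remain. Can the logarithmic factors be removed from Theorem 4? Can the dependence on the number of $c$-representative rules in Theorem 2 be made linear?
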